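# The Price of the Penalty: Optimal Approximation Ratios for a Group DRO Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the divergence-penalized Group DRO risk of a single neuron can be approximated efficiently when there are $K$ groups and the labels are arbitrary. This risk interpolates between the average loss and the worst-group loss, both of which admit constant-factor approximations. We show that the interpolation can be harder than either endpoint. For the Kullback–Leibler (KL) penalty, the optimal polynomial-time ratio in the statistical query (SQ) model has order $\log K/\log\log K$, even for a ReLU with standard Gaussian covariates in every group. More generally, we determine the optimal ratio for every convex penalty, and we characterize the locally strongly convex $f$-divergences that allow a constant ratio. KL is the only member of the Cressie–Read family that does not. For the Gaussian ReLU we also determine, for every penalty, how the ratio trades off against the exponent of the dimension $d$ in the running time. With the KL penalty, the exponent needed for a constant ratio is $\Theta(\sqrt{\log K})$.

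## 1 Introduction

Group Distributionally Robust Optimization (Group DRO) trains one model against an adversary who reweights $K$ subpopulations [SKHL20]. It is common to charge the adversary for moving away from the uniform weights. If $L_i(w)$ is the loss on group $i$, the resulting objective is

$$R(w)=\max_{\lambda\in\Delta_K}\ \sum_{i=1}^K\lambda_iL_i(w)-\nu\, d_f\big(\lambda,\tfrac1K\mathbf 1\big).$$

For the KL divergence, this is the tilted risk $\nu\log\big(\frac1K\sum_i e^{L_i(w)/\nu}\big)$ [LBSS21].

Cao, Li, Karmalkar and Diakonikolas [CLKD26] studied this objective for a single neuron under the squared loss, with one analysis covering both the $\chi^2$ and the KL penalties. Their algorithm finds a point whose squared distance from the minimizer $w_*$ of $R$ is $O(\max_i L_i(w_*))+\epsilon$. They also bound its loss under the weights that are worst *for $w_*$*. Neither guarantee compares $R(\widehat w)$ with $R(w_*)$, since in $R(\widehat w)$ the adversary responds to the learner's own output. We therefore ask:

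> *How well can the penalized risk itself be approximated, and does the answer depend on the divergence?*

One might expect a constant factor throughout. A constant factor is achievable at $\nu=0$, at $\nu=\infty$, and whenever the adversary is confined to a divergence ball. We show that for penalties the answer depends on the divergence, and we determine it. Further related work is discussed in Appendix A.

### 1.1 Problem Setup

The learner can sample from distributions $P_1,\dots,P_K$ on $\mathbb R^d\times\mathbb R$, where $d,K\ge2$. We write $\mathbb E_i$ for expectation under $P_i$, and $P_0=\frac1K\sum_iP_i$ for the pooled distribution. A hypothesis $h$ has group losses $L_i(h)=\mathbb E_i(h(x)-y)^2$. We identify a vector $w$ with the neuron $h_w(x)=\sigma(w\cdot x)$.

**Assumption 1.1.** The activation $\sigma$ is nondecreasing and $\beta$-Lipschitz, has slope at least $\alpha>0$ on $[0,\infty)$, and satisfies $\sigma(0)=0$. The labels satisfy $|y|\le M$. There are constants $B,\zeta>0$ such that for every group $i$ and unit vector $u$,
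$$\mathbb E_i(u\cdot x)^4\le B^2,\qquad \mathbb E_i\big[xx^\top\mathbb I\{u\cdot x>0\}\big]\succeq\zeta I .$$

The covariate conditions follow from the tail and margin assumptions of [CLKD26]. In a *Gaussian ReLU instance*, $\sigma(t)=\max\{0,t\}$, $|y|\le M$, and $x\sim\mathcal N(0,I)$ in every group. Such instances satisfy Assumption 1.1.

**Definition 1.2 (Penalty and Risk).** A *penalty* is a lower semicontinuous convex function $D:\Delta_K\to[0,\infty]$ with $D(\frac1K\mathbf 1)=0$. For $r\in\mathbb R_+^K$, let
$$F(r)=\max_{\lambda\in\Delta_K}\sum_i\lambda_ir_i^2-D(\lambda).$$
The *risk* of $h$ is $R(h)=F\big(\sqrt{L_1(h)},\dots,\sqrt{L_K(h)}\big)$. Let $w_*$ minimize $R$ over $\mathcal B(W)=\{w:\|w\|\le W\}$, and let $R_*=R(w_*)$.

The main example is $D(\lambda)=\frac\nu K\sum_if(K\lambda_i)$ with $\nu>0$. Here $f\ge0$ is convex, lower semicontinuous and finite on $(0,\infty)$, with $f(1)=0$.

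**Problem 1.3 (Approximating the Group DRO Risk).** Given $D,M,W$ and $\epsilon>0$, output $h$ such that $R(h)\le A\,(R_*+\epsilon)$ with probability at least $2/3$. We call $A$ the *ratio*.

Let $S=1+(M+W)^2/\epsilon$. "Polynomial" means polynomial in $d$, $K$ and $S$. We count arithmetic operations and assume that $F$ can be evaluated to accuracy $\epsilon$ in polynomial time. Our algorithms output neurons in $\mathcal B(W)$, while our SQ lower bound allows arbitrary hypotheses.

### 1.2 Main Result

The answer is governed by one function of the penalty.

**Definition 1.4 (Sensitivity).** For $\kappa\in(0,1]$, let
$$\Lambda(\kappa)=\sup_{r\in\mathbb R_+^K,\ t>0}\ \frac{F(r+\kappa t\mathbf 1)}{F(r)+t^2}.$$

**Theorem 1.5 (Informal; see Section 3.1).** For every penalty, ratio $O(\Lambda(1))$ is achievable in polynomial time, and no polynomial SQ algorithm has ratio $o(\Lambda(1))$. On Gaussian ReLU instances with $d$ large, the optimal SQ ratio at complexity $d^{\Theta(k)}$ is $\Theta(\Lambda(1/k))$. In particular, for every $\nu>0$:

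| Penalty | Polynomial-time ratio | Exponent of $d$ for a large constant ratio |
|---|---|---|
| None, or any divergence ball | $\Theta(1)$ | $O(1)$ |
| $\chi^2$, Hellinger, reverse KL | $\Theta(1)$ | $O(1)$ |
| **KL** | $\Theta(\log K/\log\log K)$ | $\Theta(\sqrt{\log K})$ |
| Total variation | $\Theta(\sqrt K)$ | $\Theta(\sqrt K)$ |

The polynomial-time ratio is attained by training on the pooled data without looking at group labels. Thus, in the worst case under Assumption 1.1, efficient SQ reweighting schemes can improve on pooling by only a constant factor.

### 1.3 Technical Overview

Since the adversary may choose uniform weights, the pooled loss of $w_*$ is at most $R_*$. The usual convex surrogate therefore locates $w_*$ within distance $t=O(\sqrt{R_*})$, which increases each root loss $\sqrt{L_i}$ by $O(t)$. The sensitivity measures the cost of this increase.

The cost can be large because a penalized risk is not homogeneous. Consider KL with $\nu=1$, and suppose one group has loss slightly below $\log K$ while the others are nearly noiseless. The adversary cannot yet profit from concentrating on the noisy group, so $R_*$ is small. However, raising that group's root loss by $t$ raises its loss by about $2t\sqrt{\log K}$. For $t^2\asymp R_*\asymp(\log\log K)^2/\log K$, this can push the risk up to order $\log\log K$.

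Our lower bound realizes *every* profile of root losses in this way. All groups receive rescaled copies of one binary label, which has a small, computationally hidden correlation with a ReLU. The hidden correlation is taken from [DKPZ21]. Our reduction shows that the penalty magnifies it into a large multiplicative gap.

To match the lower bound in time $d^{O(k)}$, we need one neuron that recovers the residual correlation in all groups at once, up to relative error $1/k$. Degree-$k$ least-squares approximation of the ReLU gives only $k^{-3/4}$ [DKPZ21]. We instead split the residual by sign and sandwich the ReLU between band-limited functions. At any candidate point, either some group's low-degree moments reveal a direction that leads closer to $w_*$, or the direction to $w_*$ can be exchanged for a generic one in every group simultaneously.

## 2 Preliminaries

Logarithms are natural, $Z\sim\mathcal N(0,1)$, and $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|\cdot\|_{P_i}$ for the $L^2(P_i)$ norm and $\Pi$ for projection onto $\mathcal B(W)$.

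**Fact 2.1.** Every penalty has the following properties.

1. If $s_i^2\le r_i^2+a$ for all $i$, then $F(s)\le F(r)+a$.
2. $\frac1K\sum_ir_i^2\le F(r)\le\max_ir_i^2$.
3. $1\le\Lambda(\kappa)\le1+\kappa\sqrt K$.
4. $\theta^2\Lambda(\kappa)\le\Lambda(\theta\kappa)\le\Lambda(\kappa)$ for $\theta\in(0,1]$.
5. $D$ and $\nu D$ have the same sensitivity for every $\nu>0$.

*Proof.* Items 1 and 2 follow from the definition. For item 3, taking $r=\mathbf 1$ and $t\to0$ gives the lower bound. For the upper bound, items 1 and 2 give
$$F(r+\kappa t\mathbf 1)\le F(r)+2\kappa t\sqrt{KF(r)}+t^2\le(1+\kappa\sqrt K)(F(r)+t^2).$$
For item 4, replace $t$ by $t/\theta$. For item 5, multiply $r$ and $t$ by $\sqrt\nu$. ∎

We use standard facts from Hermite analysis [O'D14]. Let $\mathrm{He}_j$ be the orthonormal Hermite polynomials.

- For unit $u,v$ and Gaussian $x$, $\mathbb E[\mathrm{He}_j(u\cdot x)\mathrm{He}_l(v\cdot x)]=\mathbb I\{j=l\}(u\cdot v)^j$.
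- For smooth $g$ with bounded derivatives, $\mathbb E[g(Z)\mathrm{He}_j(Z)]=\mathbb E[g^{(j)}(Z)]/\sqrt{j!}$.
- The Hermite tensor $H_j(x)$ satisfies $\langle H_j(x),u^{\otimes j}\rangle=\mathrm{He}_j(u\cdot x)$ for unit $u$, and $\|\mathbb E[GH_j(x)]\|_F\le\|G\|_2$ for every square-integrable $G$. Its entries have $L^4$ norm at most $3^{j/2}$.

An *SQ algorithm* with tolerance $\tau$ [Kea98] adaptively submits a group $i$ and a function $q:\mathbb R^d\times\mathbb R\to[-1,1]$. It receives an arbitrary value within $\tau$ of $\mathbb E_i\,q(x,y)$.

**Fact 2.2 ([DKPZ21]).** Let $\sigma$ be the ReLU. There is $c_0\in(0,1]$ such that for all $k\ge1$, every polynomial $p$ of degree at most $k$ has $\mathbb E|\sigma(Z)-p(Z)|\ge c_0/k$. By duality, there is $g:\mathbb R\to[-1,1]$ that is orthogonal to all these polynomials and satisfies $\mathbb E[g(Z)\sigma(Z)]\ge c_0/k$.

**Fact 2.3 ([RSS12, Lemma 1]).** Let $\bar w$ minimize a $\mu$-strongly convex function over a closed convex set. Projected stochastic gradient descent with steps $1/(\mu j)$ and unbiased gradients of second moment at most $G^2$ satisfies $\mathbb E\|w_n-\bar w\|^2\le4G^2/(\mu^2n)$.

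## 3 Approximation Analysis

### 3.1 Main Result

**Theorem 3.1 (Main Theorem).** Let $D$ be any penalty.

**(a)** Under Assumption 1.1, Algorithm 1 uses $O(dS)$ samples from $P_0$ and has ratio $O(\Lambda(1))$. The constants depend only on $\alpha,\beta,B,\zeta$.

**(b)** On Gaussian ReLU instances, for every integer $k\ge2$, Algorithm 2 has ratio $C\Lambda(1/k)$ and runs in time $d^{O(k)}K^{O(k^9)}\mathrm{poly}(S)$.

**(c)** There is an absolute constant $c_1>0$ with the following property. Let $k\ge1$ be an integer, let $d\ge16$, and suppose $2K\le d^{k/4}$. There is a family of Gaussian ReLU instances with $S=1+18K$ on which any SQ algorithm with tolerance $d^{-k/8}$ and ratio $c_1\Lambda(1/k)$ makes at least $\frac13d^{-k/4}\lfloor e^{\sqrt d/4}\rfloor-1$ queries.

The next theorem evaluates the sensitivity. It is proved in Appendix B.

**Theorem 3.2 (Sensitivity of Divergences).**

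**(a)** For KL, $\Lambda(\kappa)=\Theta\big(1+\frac{z}{\log(e+z)}\big)$, where $z=\kappa^2\log K$.

**(b)** For total variation, $\Lambda(\kappa)=\Theta(1+\kappa\sqrt K)$. If $D$ takes only the values $0$ and $\infty$, then $\Lambda(1)\le2$.

**(c)** Suppose $f$ is strongly convex in a neighborhood of $1$. Then $\Lambda(1)$ is bounded uniformly in $K$ if
$$\limsup_{a\to\infty}\frac{f(a)}{a}<\infty\qquad\text{or}\qquad\liminf_{a\to\infty}\frac{f(1+2a)}{f(1+a)}>2.\tag{1}$$
Otherwise, $\Lambda(1)\to\infty$ as $K\to\infty$.

The Cressie–Read divergence of order $p\in\mathbb R$ has $f''(a)=a^{p-2}$. It satisfies the first condition in (1) when $p<1$ and the second when $p>1$. The remaining case $p=1$ is KL.

**Corollary 3.3.** For any sequence of penalties with $K\to\infty$, no SQ algorithm with polynomially many queries and inverse-polynomial tolerance has ratio $o(\Lambda(1))$.

For KL, let $A$ exceed a sufficiently large constant, and suppose that
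$$k_A=\sqrt{\frac{\log K}{A\log A}}$$
does too. On Gaussian ReLU instances, ratio $A$ is achievable in time $d^{O(k_A)}2^{\mathrm{polylog}K}\mathrm{poly}(S)$. For $d\ge16K^4$, an SQ algorithm with ratio $A$ needs tolerance $d^{-\Omega(k_A)}$ or $2^{\Omega(\sqrt d)}$ queries.

Appendix D shows that the $\log K/\log\log K$ barrier also holds outside the SQ model if sparse noisy parity is hard.

### 3.2 Ratio Lower Bound

The following lemma turns any pair $(r,t)$ in Definition 1.4 into a learning instance.

**Lemma 3.4 (Amplification).** Let $\kappa\in(0,1]$, $r\in\mathbb R^K_+$, $t>0$ and $s=r+\kappa t\mathbf 1$. Suppose that $A:=F(s)/(F(r)+t^2)\ge1/2$, and set
$$M=\max_is_i,\qquad W=2M,\qquad\epsilon=\frac{M^2}{2K}.$$
Let $\sigma$ be the ReLU. Let $x\sim\mathcal N(0,I)$ and $\chi\in\{\pm1\}$ satisfy $\mathbb E[\chi\,\sigma(v\cdot x)]\ge\kappa$ for some unit $v$, and let $P_i$ be the law of $(x,s_i\chi)$. Then every $h$ with $R(h)\le\frac A4(R_*+\epsilon)$ is nonzero and satisfies
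$$\mathbb E[\chi h(x)]\ge\frac{\|h\|_2}{\sqrt{2K}}.$$

*Proof.* Put $T=F(r)+t^2$. Since $t^2\le T\le2F(s)\le2M^2$, the vector $tv$ lies in $\mathcal B(W)$. Its losses satisfy
$$L_i(tv)\le s_i^2-2\kappa ts_i+t^2\le(s_i-\kappa t)^2+t^2=r_i^2+t^2 .$$
Hence $R_*\le T$. Also $M^2\le2\max_ir_i^2+2t^2\le2KT$, so $\epsilon\le T$. The hypothesis on $h$ therefore gives $R(h)\le F(s)/2$. In particular, $h\in L^2$, and $h\neq 0$ because $R(0)=F(s)>0$.

Let $a=\mathbb E[\chi h]/\|h\|_2$. For every $i$,
$$L_i(h)=s_i^2-2s_ia\|h\|_2+\|h\|_2^2\ge s_i^2-M^2a_+^2 .$$
Thus $F(s)/2\ge R(h)\ge F(s)-M^2a_+^2$. Since $F(s)\ge M^2/K$, we obtain $a_+^2\ge1/(2K)$. ∎

### 3.3 Ratio Upper Bound

The first algorithm is the convex surrogate method of [DGK+20, WZDD23], applied to the pooled data.

> **Algorithm 1 (Pooled Surrogate Descent).** Set $w_1=0$. For $j=1,\dots,n-1$, draw $(x,y)\sim P_0$ and set
> $$w_{j+1}=\Pi\Big(w_j-\tfrac{1}{\alpha\zeta j}\big(\sigma(w_j\cdot x)-y\big)x\Big).$$
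> Output $w_n$.

**Lemma 3.5 (Localization).** For a suitable $n=O(dS)$, with probability at least $9/10$,
$$\|w_n-w_*\|^2\le\frac{2B}{(\alpha\zeta)^2}R_*+2\epsilon .$$

*Proof.* The function $\Phi(w)=\mathbb E_{P_0}\int_0^{w\cdot x}(\sigma(a)-y)\,da$ has gradient $\mathbb E_{P_0}[(\sigma(w\cdot x)-y)x]$. For any $w$ and any $\delta\neq0$ in $\mathbb R^d$,
$$\langle\nabla\Phi(w+\delta)-\nabla\Phi(w),\delta\rangle\ge\alpha\int_0^1\mathbb E_{P_0}\big[(\delta\cdot x)^2\,\mathbb I\{(w+a\delta)\cdot x>0\}\big]da\ge\alpha\zeta\|\delta\|^2 .$$
So $\Phi$ is $\alpha\zeta$-strongly convex. Let $\bar w$ minimize it over $\mathcal B(W)$. First-order optimality, Cauchy–Schwarz and Fact 2.1(2) give
$$\alpha\zeta\|w_*-\bar w\|^2\le\langle\nabla\Phi(w_*),w_*-\bar w\rangle\le\sqrt{BR_*}\,\|w_*-\bar w\| .$$
The stochastic gradients have second moment at most $2d(\beta^2W^2B^2+M^2B)$. By Fact 2.3 and Markov's inequality, $\|w_n-\bar w\|^2\le\epsilon$ with probability at least $9/10$. Combining the two bounds proves the lemma. ∎

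Since $R_*\le\sum_i\lambda_i^*L_i(w_*)$ for the worst-case weights $\lambda^*$ of $w_*$, this standard argument also answers a question of [CLKD26]: the worst-group loss in their error bound can be replaced by the $\lambda^*$-weighted loss.

We now turn to Gaussian ReLU instances. Fix $k\ge2$ and set
$$\eta=k^{-4},\quad\gamma=\frac{\eta^2}4,\quad \ell_*=\Big\lceil\frac{\log k}{\gamma}\Big\rceil,\quad N=67Kk^{11},\quad m=\min\Big\{d,\Big\lceil\frac{2\log(4N)}{\eta^2}\Big\rceil\Big\}.$$
Let $\mathcal E$ be a $(1/k)$-net of the unit sphere of $\mathbb R^m\subseteq\mathbb R^d$, of size at most $(Ck)^m$.

> **Algorithm 2 (Refinement).**
>
> 1. Let $w_0$ be the output of Algorithm 1, and let $\xi=y-\sigma(w_0\cdot x)$.
> 2. For each $b_0\in\{\sqrt\epsilon,2\sqrt\epsilon,4\sqrt\epsilon,\dots\}$, up to the first value that is at least $2W$:
>    - Set $\mathcal C_0=\{w_0\}$ and $b_\ell=(1-\gamma)^\ell b_0$.
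>    - For $0\le\ell<\ell_*$, set $\mathcal C_{\ell+1}=\mathcal C_\ell\cup\{c\pm\eta b_\ell v:\ c\in\mathcal C_\ell,\ v\in U(c,b_\ell)\}$.
>    - Add to a list all $\Pi(c)$ with $c\in\mathcal C_{\ell_*}$, and all $\Pi(c+b_\ell\tilde u)$ with $\ell<\ell_*$, $c\in\mathcal C_\ell$ and $\tilde u\in\mathcal E$.
> 3. Estimate all group losses of all listed points to within $\epsilon$. Output the point with the least estimated risk.
>
> **Subroutine $U(c,b)$.** Let $\bar\theta(x)$ be the point of $\frac1k\mathbb Z\cap[-k,k]$ nearest to $c\cdot x/b$. The *test functions* are $\xi_+\mathbb I\{\bar\theta=\vartheta\}$ and $\xi_-\mathbb I\{\bar\theta=\vartheta\}$, for all grid points $\vartheta$.
>
> For each group $i$, test function $G$ and degree $1\le j\le11k$, use fresh samples to estimate $\mathbb E_i[GH_j(x)]$ to Frobenius error $\eta b_0$. Flatten the estimate to a $d\times d^{j-1}$ matrix and keep its top $\eta^{-2}$ left singular vectors, or all of them if there are fewer. Return all kept vectors, together with $c/\|c\|$ if $c\ne0$.

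There are at most $6k^2$ test functions, so $|U(c,b)|\le N$. The next proposition is proved in Appendix C.

**Proposition 3.6 (Simultaneous Refinement).** Suppose all tensor estimates have the stated accuracy and $\|w_*-w_0\|\le b_0$. Then the list contains a point $w$ such that, for all $i\in[K]$,
$$L_i(w)\le\Big(\sqrt{L_i(w_*)}+\frac{Cb_0}{k}\Big)^2+Cb_0^2 .$$

### 3.4 Proof of Main Theorem

*Proof of Theorem 3.1(a).* Let $r_i=\sqrt{L_i(w_*)}$ and $t=\beta\sqrt B\|w_n-w_*\|$. The triangle inequality gives $\sqrt{L_i(w_n)}\le r_i+t$. Hence $R(w_n)\le\Lambda(1)(R_*+t^2)$, and Lemma 3.5 gives $t^2=O(R_*+\epsilon)$. ∎

*Proof of Theorem 3.1(b).* Suppose the conclusion of Lemma 3.5 holds and all estimates are accurate. One of the guesses satisfies $\|w_*-w_0\|\le b_0$ and $b_0^2\le C(R_*+\epsilon)$. By Fact 2.1(1), the point from Proposition 3.6 has
$$R(w)\le\Lambda(1/k)(R_*+Cb_0^2)+Cb_0^2\le C\Lambda(1/k)(R_*+\epsilon).$$
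By the same fact, Step 3 loses only $O(\epsilon)$.

It remains to bound the cost. There are $O(1+\log S)$ guesses. For each guess, both $|\mathcal C_{\ell_*}|\le(2N+1)^{\ell_*}$ and $|\mathcal E|$ are $K^{O(k^9)}$. Since $\|\xi\|_4\le M+2W$ in every group, an empirical tensor based on $n$ samples has mean squared Frobenius error at most $(3d)^{11k}(M+2W)^2/n$. An empirical loss has variance at most $C(M+W)^4/n$. By Markov's inequality and a union bound, $n=d^{O(k)}K^{O(k^9)}\mathrm{poly}(S)$ makes all estimates accurate with probability at least $9/10$. ∎

*Proof of Theorem 3.1(c).* Take $g$ from Fact 2.2 and let $\kappa=c_0/k$. Choose $(r,t)$ with $A\ge\Lambda(\kappa)/2$ in Lemma 3.4. By Fact 2.1(4), $A/4\ge c_1\Lambda(1/k)$ for $c_1=c_0^2/8$. For each unit $v$, consider the instance of that lemma with $\mathbb E[\chi\mid x]=g_v(x):=g(v\cdot x)$. It has $S=1+18K$.

The rest is the usual hidden-direction argument [DKS17, DKPZ21]. Hoeffding's inequality for random sign vectors gives a set $V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let $\tau=d^{-k/8}$. For distinct $v,v'\in V$, the Hermite expansion of $g$ gives
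$$|\langle g_v,g_{v'}\rangle|\le d^{-(k+1)/4}\le\tau^2/2 .$$
Suppose $\|\psi\|_2\le1$ and $|\langle\psi,g_v\rangle|\ge\tau$ for $p$ vectors $v\in V$. Summing these $g_v$ with suitable signs gives $p^2\tau^2\le p+p^2\tau^2/2$. Hence $p\le2/\tau^2$.

Any query to group $i$ can be written as $q(x,s_i\chi)=q_0(x)+\chi q_1(x)$ with $|q_1|\le1$. Its mean is $\mathbb Eq_0+\langle q_1,g_v\rangle$. Let the oracle answer $\mathbb Eq_0$ whenever this is allowed.

Fix the algorithm's random bits and follow the run in which all answers have this form. Each of its at most $Q$ queries is inconsistent with at most $2/\tau^2$ vectors $v$. By Lemma 3.4 and $(2K)^{-1/2}\ge\tau$, its output is successful for at most $2/\tau^2$ vectors. Averaging over the random bits gives $2(Q+1)/\tau^2\ge\frac23|V|$, which is the claimed bound. ∎

*Proof of Corollary 3.3.* For the first claim, take $d=K$ and a constant $k$ that is large compared with the degree of the algorithm's polynomial bounds. For large $K$, Theorem 3.1(c) shows that its ratio exceeds $c_1\Lambda(1/k)\ge c_1\Lambda(1)/k^2$.

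For KL, Theorem 3.2(a) gives $C\Lambda(1/k)\le A$ when $k$ is a sufficiently large constant multiple of $k_A$. It gives $c_1\Lambda(1/k)\ge A$ when $k$ is a sufficiently small constant multiple. Apply Theorem 3.1(b) and (c), respectively. ∎

On the hard instances, $\mathbb E_i[yx]=0$ for every group. When run with exact expectations, the primal-dual method of [CLKD26] therefore stays at $w=0$, whose risk is at least $AR_*$. This is consistent with their theorem, which uses a different benchmark.

## 4 Conclusion

The approximability of the Group DRO risk of a neuron is determined by the sensitivity of the penalty. This separates the KL penalty both from the $\chi^2$ penalty and from a KL ball. Our tradeoff is tight in the exponent of $d$, but we have not optimized the factor $K^{O(k^9)}$. In particular, the complexity of a constant ratio for KL when $K=d$ remains open. It would also be interesting to find the tradeoff for non-Gaussian covariates.

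# Supplementary Material

**Organization.** Appendix A discusses earlier work. Appendix B proves Theorem 3.2, Appendix C proves Proposition 3.6, and Appendix D gives the reduction from sparse parity.

## A Additional Related Work

**Robustly learning neurons.** For one distribution, constant-factor learners appear in [DGK+20, WZDD23]. The lower bounds of [GKK19, DKPZ21] concern small additive error. We use their hard label distributions inside Lemma 3.4.

Algorithm 2 builds on spectral dimension reduction for proper learning [DKK+21, TV26] and on label-conditioned moments [DIKR25]. Its closest predecessor is the approximation scheme of [LWY26], which also branches over candidate directions while shrinking an error bound. Their regression theorem covers biased ReLU networks, but it concerns one distribution and leaves the exponent of $d$ unspecified. Proposition 3.6 controls all groups simultaneously, with the exponent needed to match the lower bound. Our smoothing is a form of the Fourier mollification used in [DKN10].

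**Distributionally robust optimization.** For a sufficiently strong $\chi^2$ penalty on individual examples, [LKDD24] bounds the excess risk of a neuron in terms of the loss of $w_*$ under its worst-case distribution. The sample complexity of learning with Cressie–Read balls is studied in [AHRW26], which notes that KL balls amplify rare events more strongly. That effect is statistical. The separation here is computational, and it disappears when the penalty is replaced by a ball. We know of no earlier result showing that the choice of divergence changes the order of the optimal approximation ratio for a Group DRO neuron.

## B Proof of Theorem 3.2

By Fact 2.1(5), we may take $\nu=1$.

### B.1 The KL Penalty

Here $F(r)=\log\big(\frac1K\sum_ie^{r_i^2}\big)$.

**Upper bound.** Let $s=r+\kappa t\mathbf 1$, $T=F(r)+t^2$ and $L=\log(e+z)$. Since $r_i^2\le T+\log K$, we have $\kappa r_i\le\sqrt T+\sqrt z$. Therefore
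$$s_i^2-r_i^2\le2T+2\sqrt{Tz}+t^2,\qquad\text{and so}\qquad\frac{F(s)}T\le3+2\sqrt{\frac zT}.\tag{2}$$
If $T\ge1$, the last bound is at most $3+2\sqrt z$. If $\sqrt{Tz}\ge L/4$, it is at most $3+8z/L$.

In the remaining case, $T<1$, and (2) gives $s_i^2-r_i^2\le3+L/2$. We bound each coordinate separately.

- If $r_i\le1$, then $s_i\le2$, so $e^{s_i^2}-1\le14s_i^2\le28(e^{r_i^2}-1+t^2)$.
- If $r_i>1$, then $e^{s_i^2}\le e^3\sqrt{e+z}\,e^{r_i^2}\le41\sqrt{e+z}\,(e^{r_i^2}-1)$.

Averaging over $i$ and using $F(r)<1$, we get
$$F(s)\le e^{F(s)}-1\le41\sqrt{e+z}\,\big(e^{F(r)}-1+t^2\big)\le82\sqrt{e+z}\;T .$$
In all three cases, $F(s)/T=O(1+z/L)$.

**Lower bound.** For $z<e$, use $\Lambda\ge1$. For $z\ge e$, choose
$$t^2=\frac{2\log^2z}{z},\qquad r_1^2=\log(1+Kt^2),\qquad r_2=\dots=r_K=0.\tag{3}$$
Then $F(r)=\log(1+t^2)\le t^2$. Since $t^2\ge1/z$ and $\log z\le z/2\le\frac12\log K$, we have $r_1^2\ge\log K-\log z\ge\frac12\log K$. Consequently,
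$$F(r+\kappa t\mathbf 1)\ge r_1^2+2\kappa tr_1-\log K\ge-\log z+2\log z=\log z .$$
The quotient in Definition 1.4 is at least $\log z/(2t^2)=z/(4\log z)$. ∎

### B.2 Total Variation and Divergence Balls

For total variation, take $r=(1,0,\dots,0)$ and $t=K^{-1/2}$. Since $D(\lambda)\ge\lambda_1-1/K$, we have $F(r)=1/K$. Putting all weight on the first group gives
$$F(r+\kappa t\mathbf 1)\ge(1+\kappa t)^2-1\ge2\kappa/\sqrt K .$$
Thus $\Lambda(\kappa)\ge\kappa\sqrt K$, and Fact 2.1(3) supplies the remaining bounds.

If $D$ takes only the values $0$ and $\infty$, then $F(\sqrt2r)=2F(r)$. The inequality $(r_i+t)^2\le2r_i^2+2t^2$ then gives $\Lambda(1)\le2$. ∎

### B.3 The Dichotomy

**Condition (1) is sufficient.** Define $J(a)=f(a)-2f\big(\frac{1+a}2\big)\ge0$. We claim that there are constants $c_f,C_f>0$ such that
$$J(a)\ge c_f(1-a)_+^2,\qquad f(a)\le C_f\big(|a-1|+J(a)\big)\qquad\text{for all }a\ge0.\tag{4}$$

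The first inequality holds near $1$ by strong convexity. It extends to $[0,1]$ because convexity of $f$ makes $J$ nonincreasing there.

For the second inequality and $a\le1$, convexity gives $f(a)\le J(a)+2(1-a)f(1/2)$. For $a>1$, the quotient $f(a)/(a-1)$ is nondecreasing. It is therefore bounded on bounded intervals, and it is bounded everywhere under the first condition in (1). Under the second condition, $J(a)\ge f(a)/C_f$ for all large $a$. This proves (4).

Let $s=r+t\mathbf 1$, and let $\lambda$ attain the maximum in $F(s)$. Put $a_i=K\lambda_i$ and
$$\theta=\frac1K\sum_i(a_i-1)_+=\frac1K\sum_i(1-a_i)_+\le1 .$$
Testing the weights $\lambda'=\frac12(\lambda+\frac1K\mathbf 1)$ gives $F(s)\ge\frac12(F(s)+D(\lambda))-D(\lambda')$. Equivalently, $\frac1K\sum_iJ(a_i)\le F(s)$. By (4) and Jensen's inequality,
$$c_f\theta^2\le F(s),\qquad D(\lambda)\le C_f(2\theta+F(s)).$$
Cauchy–Schwarz now yields
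$$\sum_i\lambda_is_i\le\frac1K\sum_is_i+\frac1K\sum_i(a_i-1)_+s_i\le\sqrt{F(s)}+\sqrt{\theta\,(F(s)+D(\lambda))}\le\Gamma\sqrt{F(s)},$$
where $\Gamma=1+\sqrt{1+C_f+2C_f/c_f}$. Finally, testing $\lambda$ at $r$ gives
$$F(r)\ge F(s)-2t\sum_i\lambda_is_i\ge F(s)-2\Gamma t\sqrt{F(s)}\ge\tfrac12F(s)-2\Gamma^2t^2 .$$
Hence $\Lambda(1)\le4\Gamma^2$ for every $K$.

**Condition (1) is necessary.** Suppose (1) fails. For $a\ge1$, put
$$\psi=\frac{f(1+a)}a,\qquad\delta=\frac{f(1+2a)}{2a}-\psi\ge0,\qquad t^2=\frac\psi a+\delta+f(1/2).$$
Along some sequence $a\to\infty$, we have $\psi\to\infty$ and $\delta/\psi\to0$, and hence $t^2/\psi\to0$.

Fix $a$ in this sequence and any $K\ge16a$. Mark $\lfloor K/(8a)\rfloor$ groups. They form a fraction $q\in[\frac1{16a},\frac1{8a}]$ of all groups. Let $r_i=\sqrt\psi$ on marked groups and $r_i=0$ elsewhere.

We first show that $b\psi-f(b)\le\psi+2a\delta$ for all $b\ge0$. For $b\le1$, this follows from $f\ge0$. For $b\ge1+a$, it follows from $f(b)\ge(b-1)\psi$. In between, extending the secant through $1+a$ and $1+2a$ gives
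$$f(b)\ge a\psi-(\psi+2\delta)(1+a-b),$$
which again implies the claim. Therefore $F(r)\le q(\psi+2a\delta)\le t^2$.

Now set $K\lambda_i=1+2a$ on marked groups and $K\lambda_i=1-\frac{2aq}{1-q}\in[\frac12,1]$ elsewhere. These weights give
$$F(r+t\mathbf 1)\ge2aq\big(\psi+2t\sqrt\psi\big)-2aq(\psi+\delta)-f(1/2)\ge\tfrac14t\sqrt\psi-t^2 .$$
Thus $\Lambda(1)\ge\sqrt\psi/(8t)-1/2$ for all $K\ge16a$. This bound tends to infinity along the sequence. ∎

## C Proof of Proposition 3.6

Throughout this appendix, $\sigma$ is the ReLU. We begin with a one-dimensional comparison.

**Lemma C.1 (Sandwiching).** Let $G\ge0$ be jointly distributed with $Z$. Suppose $\|G\|_2\le\rho$ and $|\mathbb E[G\,\mathrm{He}_j(Z)]|\le3\eta\rho$ for $1\le j\le11k$. Then for every $\vartheta\in\mathbb R$,
$$\big|\mathbb E[G\,\sigma(\vartheta+Z)]-\mathbb E[G]\,\mathbb E\sigma(\vartheta+Z)\big|\le C\Big(\frac{\mathbb EG}k+\frac\rho{k^3}\Big).$$

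*Proof.* Write $\operatorname{sinc}a=(\sin a)/a$. Let $Y$ have density proportional to $\operatorname{sinc}^4(a/4)$, and put $p(a)=\mathbb E\sigma(a+Y)$. Since $Y$ is symmetric,
$$0\le p(a)-\sigma(a)=\mathbb E(Y-|a|)_+\le C(1+|a|)^{-2}.$$
The function $\operatorname{sinc}^2(a/2)+\operatorname{sinc}^2((a-\pi)/2)$ is integrable and is at least $4(|a|+\pi)^{-2}$. Hence a constant multiple $q$ of it satisfies $p-q\le\sigma\le p$.

Both $q$ and $p''$, which is the density of $Y$, have bounded Fourier transforms supported in $[-1,1]$. Also $0\le p'\le1$. Thus a single constant bounds all derivatives of $p$ and $q$ of all positive orders.

Define
$$g^+(a)=\frac{p(\sqrt k(\vartheta+a))}{\sqrt k},\qquad g^-(a)=\frac{(p-q)(\sqrt k(\vartheta+a))}{\sqrt k}.$$
Then $g^-(a)\le\sigma(\vartheta+a)\le g^+(a)$, and $\mathbb E(g^+-g^-)(Z)\le\frac1k\int q\le C/k$.

Both functions are $C$-Lipschitz. Their variances, and hence their nonconstant Hermite coefficients, are therefore bounded by a constant. Their $j$-th derivatives are bounded by $Ck^{j/2}$. So for $j>11k$, their squared $j$-th coefficients are at most $Ck^j/j!\le C(ek/j)^j\le C4^{-j}$.

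Applying the hypothesis to degrees $1,\dots,11k$ and Cauchy–Schwarz to the remainder gives
$$\big|\mathbb E[Gg^\pm(Z)]-\mathbb E[G]\,\mathbb Eg^\pm(Z)\big|\le C\rho\,(k\eta+2^{-11k})\le C\rho/k^3 .$$
Since $G\ge0$, the sandwich inequalities complete the proof. ∎

Let $\rho_i=\|\xi\|_{P_i}+b_0$. Call a unit vector $u$ *quiet* at $(c,b)$ if $|u\cdot v|\le\eta$ for every $v\in U(c,b)$.

**Lemma C.2 (Quiet Directions Are Interchangeable).** If $u$ and $u'$ are quiet at $(c,b)$, then for all $i$,
$$\big|\mathbb E_i[\xi\,(h_{c+bu}-h_{c+bu'})]\big|\le Cb\rho_i/k .$$

*Proof.* Let $\widehat T$ be the flattened estimate of $\mathbb E_i[GH_j(x)]$ for a test function $G$. We have $\|\widehat T\|_F\le\rho_i$, so each singular value beyond the first $\eta^{-2}$ is at most $\eta\rho_i$. Quietness then gives $\|u^\top\widehat T\|^2\le2\eta^2\rho_i^2$. Adding the estimation error, we obtain
$$|\mathbb E_i[G\,\mathrm{He}_j(u\cdot x)]|\le3\eta\rho_i .$$
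Thus Lemma C.1 applies to every test function, with $Z=u\cdot x$.

Let $\varphi(\theta,a)=\sigma(\theta+a)-\sigma(\theta)$. By homogeneity,
$$h_{c+bu}(x)-h_c(x)=b\,\varphi(c\cdot x/b,\,u\cdot x).$$
As a function of $\theta$, $\varphi$ is $1$-Lipschitz and is constant on each of the rays $\theta>|a|$ and $\theta<-|a|$. Replacing $c\cdot x/b$ by $\bar\theta(x)$ therefore changes $\varphi$ by at most
$$\frac1k+(|u\cdot x|-k)_+\le\frac1k+\frac{(u\cdot x)^2}{4k}.$$
This error has $L^2$ norm at most $2/k$.

The residual $\xi$ is a signed sum of at most $6k^2$ test functions, whose means add up to $\mathbb E_i|\xi|\le\rho_i$. Summing Lemma C.1 over them gives
$$\Big|\mathbb E_i[\xi(h_{c+bu}-h_c)]-b\,\mathbb E_i\big[\xi\,\varphi(\bar\theta(x),Z')\big]\Big|\le Cb\rho_i/k,$$
where $Z'$ is an independent standard Gaussian. The subtracted term does not depend on $u$, and the same bound holds for $u'$. ∎

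*Proof of Proposition 3.6.* We first find a listed point $w$ such that
$$\|w-w_*\|\le2b_0,\qquad\big|\mathbb E_i[\xi(h_{w_*}-h_w)]\big|\le Cb_0\rho_i/k\quad\text{for all }i.\tag{5}$$
We use throughout that $\|h_w-h_{w'}\|_2\le\|w-w'\|$.

Let $\ell\le\ell_*$ be the largest index for which some $c\in\mathcal C_\ell$ has $\|w_*-c\|\le b_\ell$. Such an index exists because $\|w_*-w_0\|\le b_0$. If $\ell=\ell_*$, then $b_\ell\le b_0/k$, and $w=\Pi(c)$ satisfies (5).

Otherwise, write $b=b_\ell$ and $w_*=c+au$ with $a\ge 0$ and $\|u\|=1$. Since $c\in\mathcal C_{\ell+1}$, maximality gives $(1-\gamma)b<a\le b$.

**1. The direction $u$ is quiet.** Suppose $|u\cdot v|>\eta$ for some $v\in U(c,b)$. Then one of the points $c'=c\pm\eta bv$ in $\mathcal C_{\ell+1}$ satisfies
$$\|w_*-c'\|^2\le a^2-2\eta^2ab+\eta^2b^2\le b^2\big(1-\eta^2(1-2\gamma)\big)\le(1-\gamma)^2b^2 .$$
This contradicts the maximality of $\ell$.

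**2. Some quiet $u'$ lies in $\mathbb R^m$.** If $m=d$, take $u'=u$. Otherwise, draw $u'$ uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, it fails to be quiet with probability at most $2Ne^{-m\eta^2/2}\le1/2$.

**3. A listed point is close to $c+bu'$.** Choose $\tilde u\in\mathcal E$ within $1/k$ of $u'$, and let $w=\Pi(c+b\tilde u)$. Since projection is nonexpansive, $\|w-w_*\|\le2b$.

Quietness gives $|c\cdot u|,|c\cdot u'|\le\eta\|c\|$. Hence both $\|c+bu\|$ and $\|c+bu'\|$ are within $2\eta b$ of $\sqrt{\|c\|^2+b^2}$. Also $\|c+bu-w_*\|\le\gamma b\le b/k$. It follows that $\|c+b\tilde u\|\le W+6b/k$, and so $\|w-(c+bu')\|\le7b/k$. Lemma C.2 and Cauchy–Schwarz now give (5).

**4. From correlations to losses.** Expanding both losses around $h_{w_0}$ gives
$$L_i(w)-L_i(w_*)=2\,\mathbb E_i[\xi(h_{w_*}-h_w)]+\|h_w-h_{w_0}\|_2^2-\|h_{w_*}-h_{w_0}\|_2^2\le\frac{Cb_0\rho_i}k+9b_0^2 .$$
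Since $\rho_i\le\sqrt{L_i(w_*)}+2b_0$, the proposition follows. ∎

## D Hardness from Sparse Parity

In the $k$-sparse noisy parity problem, we receive samples $(a,\chi)$ with $a$ uniform in $\{\pm1\}^d$. The label $\chi$ is either an independent uniform sign, or it equals $\prod_{j\in I}a_j$, flipped with probability $1/4$, for an unknown set $I$ of size $k$. We assume that for every constant $C$ and all sufficiently large $k$, no algorithm running in time $O(d^C)$ distinguishes the two cases with constant advantage.

**Proposition D.1.** Under this assumption, no polynomial-time algorithm that outputs a neuron has ratio $o(\log K/\log\log K)$ for the KL penalty on Gaussian ReLU instances.

*Proof.* Take a large constant $k\equiv2\pmod4$ and let $K=d$. Following [GKK19], set $x_j=a_j|Z_j|$ with independent standard Gaussians $Z_j$, so that $x\sim\mathcal N(0,I)$.

In the parity case, let $v=\mathbf 1_I/\sqrt k$. We use the identities
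$$\sigma(b)=\frac b2+\frac1\pi\int_0^\infty\frac{1-\cos\omega b}{\omega^2}\,d\omega,\qquad\mathbb E\Big[e^{\mathrm i\omega v\cdot x}\prod_{j\in I}a_j\Big]=\Big(\mathrm i\,\mathbb E\sin\frac{\omega|Z|}{\sqrt k}\Big)^k .$$
The parity is uncorrelated with affine functions, and $\mathrm i^k=-1$. Therefore
$$\kappa:=\mathbb E[\chi\,\sigma(v\cdot x)]=\frac1{2\pi}\int_0^\infty\Big(\mathbb E\sin\frac{\omega|Z|}{\sqrt k}\Big)^k\frac{d\omega}{\omega^2}\in(0,1].$$
This number depends only on $k$.

Build the instance of Lemma 3.4 from the explicit pair (3), scaled by $\sqrt\nu$. It has $A=\Omega_k(\log K/\log\log K)$, so for large $K$ the algorithm's ratio is at most $A/4$.

In the parity case, with probability at least $2/3$, the output $h$ is nonzero and satisfies $\mathbb E[\chi h]/\|h\|_2\ge(2K)^{-1/2}$. In the independent case, $\mathbb E[\chi h]=0$ for every output. Since $\|h_w\|_2=\|w\|/\sqrt2$ is known, Chebyshev's inequality shows that $O(K)$ fresh samples distinguish the two cases with constant advantage. The total running time is polynomial in $d$, with an exponent independent of $k$. This contradicts the assumption. ∎
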